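# The Power and the Limits of Aggressive Updates in Distributed Dual Coordinate Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoCoA framework averages the updates of $K$ workers and reaches accuracy $\varepsilon$ in $O(K(1+s)\log(1/\varepsilon))$ rounds, where $s$ measures the coupling between the workers' data. Its authors asked whether scaling the average by a factor $\beta>1$ can improve this rate. We show that the answer depends on the local solver. For solvers of fixed quality, no choice of scalings gains more than a constant factor in the worst case, even if it is made with full knowledge of the problem. For solvers with polynomially small error, a data-independent schedule replaces $K$ by $K^{p}$ for all smooth losses, where $p=\log_{1+\sqrt2}2\approx0.786$. A matching lower bound shows that $K^{p+o(1)}(1+s)\log(1/\varepsilon)$ rounds are then optimal among schedules fixed in advance.

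## 1 Introduction

When training data is spread over many machines, the cost of an algorithm is largely set by how often the machines synchronize. The CoCoA framework of Jaggi et al. [1] lets each of $K$ workers improve its own block of dual variables and then averages the results. The local solver is arbitrary, provided it leaves at most a fraction $\Theta$ of the local suboptimality. For smooth losses, [1] shows that
$$O\Big(\frac{K(1+s)}{1-\Theta}\log\frac1\varepsilon\Big)\tag{1}$$
rounds suffice, where $s$ is a coupling parameter defined below.

The factor $K$ is the price of averaging. The framework therefore includes a parameter $\beta\in[1,K]$ that scales the average, and [1] leaves open whether $\beta>1$ gives better rates.

In this work, we let $\beta$ vary between rounds and change nothing else. We prove three results.

- If $\Theta\le K^{-7}$, a recursive schedule needs $O(K^{p}(1+s)\log(1/\varepsilon))$ rounds, with $p\approx0.786$ (Theorem 2). For a linearly convergent local solver, this accuracy costs a factor $O(\log K)$ in local work.
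- For $\Theta=K^{-7}$, no schedule fixed in advance improves that rate by more than $K^{o(1)}$ (Theorem 3).
- No rule for choosing $\beta$, including line search, improves (1) by more than $O(\min\{K,1/\Theta\}^{1/2})$ (Theorem 4). For $\Theta$ bounded away from zero, (1) is thus tight in all its parameters.

**Related Work.** Earlier approaches to aggressive aggregation modify the local subproblem [2] or use a line search [4]. Our schedule is modeled on the silver stepsizes for gradient descent [6, 7], and Theorem 3 builds on the lower-bound constructions of [10, 11, 12]. Section 5 explains what is borrowed and what has to be added.

**Paper Outline.** Sections 2 and 3 give the problem and the schedule, and Section 4 states the results. Section 5 covers earlier work, and Section 6 describes the hard datasets. All proofs are in the appendix.

## 2 Setup

As in [1], we minimize $\frac\lambda2\|w\|^2+\frac1n\sum_i\ell_i(w^T\mathbf x_i)$, with convex losses and $\|\mathbf x_i\|\le1$, through its dual
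$$\max_{\alpha\in\mathbb R^n}\ \Big[D(\alpha):=-\frac\lambda2\|A\alpha\|^2-\frac1n\sum_{i=1}^n\ell_i^*(-\alpha_i)\Big].$$
The columns of $A$ are $\mathbf x_i/(\lambda n)$. Worker $k$ holds the columns $A_{[k]}$ and the variables $\alpha_{[k]}$. We assume $D(0)$ is finite. For $(1/\gamma)$-smooth losses, the coupling parameter is
$$s:=\frac{\sigma}{\lambda n\gamma},\qquad \sigma:=\lambda^2n^2\max_{\alpha\neq0}\frac{\sum_k\|A_{[k]}\alpha_{[k]}\|^2-\|A\alpha\|^2}{\|\alpha\|^2}.$$
Here $\sigma$ is the quantity $\sigma_{\min}$ of [1], which is at most the size of the largest block. We measure progress by the relative error
$$\mathcal R_T:=\frac{D(\alpha^*)-D(\alpha^T)}{D(\alpha^*)-D(\alpha^0)}.$$

## 3 Method Description

> **Algorithm 1: CoCoA with a schedule $\beta_0,\dots,\beta_{T-1}\in[1,K]$**
>
> Start from $\alpha^0=0$ and $w^0=0$. For $t=0,\dots,T-1$:
> 1. Each worker $k$ computes an update $d^t_{[k]}$ from $(\alpha^t_{[k]},w^t)$ with its local solver.
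> 2. Set $\alpha^{t+1}=\alpha^t+\frac{\beta_t}Kd^t$ and $w^{t+1}=w^t+\frac{\beta_t}K\sum_kA_{[k]}d^t_{[k]}$.

Our schedule repeats one of the following cycles.

> **Procedure A: the cycle $\mathcal C_j$**
>
> Let $\mathcal C_0=(1,1,1)$ and $\tau_0=(1-1/K)^{-3}-1$. For $j\ge0$, let
> $$\tau_{j+1}=\tau_j\Big(1+\tau_j+\sqrt{1+(1+\tau_j)^2}\Big),\qquad \mathcal C_{j+1}=\big(\mathcal C_j,\ K\tau_j^2/\tau_{j+1},\ \mathcal C_j\big).$$

The cycle $\mathcal C_j$ has $2^{j+2}-1$ rounds. For large $K$, it begins approximately $1,1,1,1.24,1,1,1,3,\dots$

Let $\rho:=1+\sqrt2$ and $p:=\log_\rho2$. If $K\ge32$ and $\tau_j\le1/8$, then
$$3/K\le\tau_0\le4/K,\qquad \rho\le\tau_{i+1}/\tau_i\le3\quad(i\le j),\tag{2}$$
so all entries of $\mathcal C_j$ lie in $[1,K]$.

**Notation.** We write $\nu_t:=\beta_t/K$ and call $u^t:=\alpha^t+d^t$ the *proposal* of round $t$. The proofs use the rescaled objective
$$F(\alpha):=-D(\alpha)/\lambda=\tfrac12\|A\alpha\|^2+\sum_if_i(\alpha_i),\qquad f_i(a):=\ell_i^*(-a)/(\lambda n),$$
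whose minimum is $F^*$.

## 4 Convergence Analysis

Let $\varepsilon_{D,k}(\alpha)$ be the largest increase in $D$ that can be obtained by changing block $k$ alone. We keep the solver model of [1].

**Assumption 1 (Quality $\Theta$).** There is $\Theta\in[0,1)$ such that, for every $\alpha$ and $k$, applying the update of worker $k$ alone gives a point $\alpha'$ with $\mathbf E\,\varepsilon_{D,k}(\alpha')\le\Theta\,\varepsilon_{D,k}(\alpha)$.

An averaging round is guaranteed only a $1/K$ share of the sum of the local gains. Once $\tau_j$ is of order one, a cycle collects a constant share in $O(K^p)$ rounds.

**Proposition 1.** *Let the losses be convex, $K\ge32$, $\tau_j\le1/8$ and $1600\cdot16^j\sqrt\Theta\le1$. From any point $\alpha^0$ with $D(\alpha^0)$ finite, the $N$ rounds of $\mathcal C_j$ give*
$$\mathbf E\big[D(\alpha^N)-D(\alpha^0)\big]\ \ge\ \frac{\tau_j}8\,\mathbf E\sum_k\varepsilon_{D,k}(\alpha^N).$$

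**Theorem 2.** *For every $K$ and $\Theta$ there is a periodic schedule, depending on nothing else, with the following property. For all smooth losses, all data and all $\varepsilon\le1/2$, it achieves $\mathbf E\,\mathcal R_T\le\varepsilon$ with*
$$T=O\Big(\frac{K(1+s)}{(1-\Theta)\min\{K^{1-p},\,\Theta^{-1/30}\}}\log\frac1\varepsilon\Big).$$
*For $\Theta\le K^{-7}$, this is $O(K^p(1+s)\log(1/\varepsilon))$.*

For equal block sizes we have $s\le1/(K\lambda\gamma)$. The factor $K+1/(\lambda\gamma)$ in (1) is then divided by $K^{1-p}$, so its second term now decreases as workers are added.

**Theorem 3.** *For every $p'\in(0,p)$ there is a $K_0$ such that the following holds. Let $K\ge K_0$, $s\ge1$, $\Theta\in(0,1)$ and $\beta_0,\dots,\beta_{T-1}\in[1,K]$. There are a problem with smooth losses and coupling $s$, and a deterministic solver of quality $\Theta$, for which*
$$\mathcal R_T\ \ge\ \frac12\exp\Big(-\frac{12\log(K/\Theta)}{1+s}\Big\lceil\frac T{K^{p'}}\Big\rceil\Big).$$

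Take $\Theta=K^{-7}$, $s\ge1$, $\varepsilon\le1/4$ and $(1+s)\log(1/\varepsilon)\ge400\log K$. By Theorems 2 and 3, the best schedule fixed in advance needs
$$K^{p+o(1)}\,(1+s)\log(1/\varepsilon)$$
rounds in the worst case, uniformly in $s$ and $\varepsilon$.

In the next result the problem is chosen before the scalings. It therefore covers adaptive and randomized rules.

**Theorem 4.** *Let $K\ge4$, $s\ge1$, $\Theta\in[0,1)$ and $T\ge1$. There are a problem with squared and squared hinge losses and coupling $s$, and a deterministic solver of quality $\Theta$, such that every sequence $\beta_0,\dots,\beta_{T-1}\in[1,K]$ has*
$$\mathcal R_T\ \ge\ \frac14\exp\Big(-\frac{600\,(1-\Theta)\min\{K,1/\Theta\}^{1/2}}{K(1+s)}\,T\Big).$$

Together, Theorems 2 and 4 show that aggressive updates gain a power of $K$ exactly when $\Theta$ is polynomially small in $K$.

**Note.** Proposition 1 does not need smoothness. For the hinge loss, Theorem 2 holds for additive error $\varepsilon$ with $s:=\sigma/(\lambda n\varepsilon)$; see Appendix A.3.

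## 5 Related Work

**Aggressive Aggregation.** CoCoA+ [2] adds the updates after multiplying the local quadratic term by $K$. Its rate has the factor $1+K\sigma_{\max}/(\lambda n\gamma)$ with $\sigma_{\max}\ge\sigma$. For $s\ge1$, this is no better in order than (1). Line search was proposed in [4] and falls under Theorem 4. Methods with momentum [3, 5] achieve a better dependence on the conditioning than any rate here. They use extra iterates and different subproblems, so they lie outside Algorithm 1.

**Long Stepsizes.** Chebyshev stepsizes for quadratics go back to [15]. Altschuler and Parrilo [6] introduced the silver schedule for general smooth convex functions, and [9] extends it to proximal gradient descent. Our recursion follows the concatenation technique of [7, 8].

These results do not apply directly to CoCoA. Its rounds linearize only the coupling between workers, and that coupling is an indefinite quadratic form. Squares in this form have no sign and cannot be discarded. We give an invariant whose gluing step leaves no quadratic remainder.

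**Lower Bounds for Gradient Descent.** Ma and Chen [10] introduced hard functions built around selected steps of a schedule. Jung, Cho and Yun [11] built them from a chain of two-dimensional pieces. Ye and Liu [12] reached the silver exponent by bending the trajectory inside each piece. The strongly convex case and sharper bounds are treated in [13, 14].

Our Lemma 7 is the construction of [12], adapted to the shrinkage that averaging causes. Lemma 8 is a variant of the recursion in [11, 12]. A convergence lower bound at condition number $K$ would not give the factor $1+s$. To obtain it, we show that a schedule with too large an average *diverges*, over arbitrarily long horizons. We also realize the hard functions with scalar losses at no cost in $s$.

**Inexact Solvers.** Knyazev and Lashuk [16] showed that variable preconditioning can remove the advantage of conjugate gradients over steepest descent. Theorem 4 is in the same spirit, but its mechanism is a constraint on the dual variables.

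## 6 Examples

We specify hard problems by giving $A$ and $1$-strongly convex functions $f_i$. Any such pair arises from Section 2. To see this, put $c=1/\max_i\|A_i\|$ and take $\lambda n=\gamma=c$, $\mathbf x_i=cA_i$ and $\ell_i^*(-a)=cf_i(a)$. Then $s$ is the maximum of $\sum_k\|A_{[k]}\alpha_{[k]}\|^2-\|A\alpha\|^2$ over unit vectors $\alpha$.

Table 1 lists the building blocks. A *group* has one data point on each worker, and different groups use disjoint features. By symmetry, the $K$ variables of a group will always share one value $a$.

**Table 1: Groups of data points.**

| Group | Column on worker $k$ | $f_i(a)$ | Factor on $a-a^*$ per exact round | Share of $F-F^*$ |
|---|---|---|---|---|
| slow | $\sqrt s\,(\cos\frac{2\pi k}K,\sin\frac{2\pi k}K)$ | $\frac12(a-1)^2$ | $1-\frac\nu{1+s}$ | $\frac K2(a-1)^2$ |
| seed | $0$ | $\frac12(a-1)^2$ | $1-\nu$ | $\frac K2(a-1)^2$ |
| trap | $1$ | $\frac12a^2$ on $a\ge0$ | $1-\nu$ | $\frac{K(K+1)}2a^2$ |
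| stiff | $\sqrt r$, with $r\in[0,1]$ | $\frac12(a-y)^2$ | $1-\nu\frac{1+Kr}{1+r}$ | $\frac{K(1+Kr)}2(a-a^*)^2$ |

The slow group has coupling exactly $s\ge1$, and the others have coupling at most $1$. Suppose the solver moves the slow variable a fraction $\theta$ of the way to its local optimum. Since $(1-x)^2\ge e^{-3x}$ on $[0,\frac12]$, the share of that group after $T$ rounds is at least
$$\frac K2\exp\Big(-\frac{3\theta}{1+s}\sum_t\nu_t\Big).\tag{3}$$

Fast convergence thus requires a large $\sum_t\nu_t$, and the rest of each construction penalizes this. For example, proposing $\zeta$ instead of $0$ in an unused trap costs each worker only $\zeta^2$. After aggregation, it adds about $\beta^2\zeta^2/2$ to $F$. The constraint $a\ge0$ then prevents the workers from removing the error quickly.

## 7 Conclusion

Aggressive updates can reduce the dependence of CoCoA on the number of workers from $K$ to $K^{p}$, and no schedule fixed in advance has a better exponent. The gain requires accurate local solvers. For solvers of fixed quality, the original analysis is tight under every scaling rule.

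Three gaps remain. For adaptive rules with accurate solvers, we only place the exponent of $K$ between $1/2$ and $p$. The exponent of $1/\Theta$ in the best speedup is only placed between $1/30$ and $1/2$. Finally, Theorem 3 needs $\Theta>0$, although it depends on $\Theta$ only logarithmically.

## A Proof of Theorem 2 – Main Convergence Theorem

### A.1 The Local Problems

Define
$$[a,b]:=\sum_{k\ne l}\langle A_{[k]}a_{[k]},A_{[l]}b_{[l]}\rangle,\qquad Q(a):=[a,a],\qquad \|a\|_B^2:=\sum_k\|A_{[k]}a_{[k]}\|^2.$$
Then $-\|a\|_B^2\le Q(a)\le(K-1)\|a\|_B^2$, and $F=\Phi+\frac12Q$ with $\Phi:=\frac12\|\cdot\|_B^2+\sum_if_i$.

Up to a constant, the $K$ local objectives at $\alpha$ sum to $v\mapsto\Phi(v)+[\alpha,v]$. Let $u(\alpha)$ be a minimizer of this function and $G(v,\alpha)$ the suboptimality of $v$. Then $G$ is convex in $v$, and
$$G(v,\alpha)\ge\tfrac12\|v-u(\alpha)\|_B^2,\tag{4}$$
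$$G(v,\alpha)-G(v,\alpha')-G(v',\alpha)+G(v',\alpha')=[\alpha-\alpha',v-v'].\tag{5}$$

Put $e_t:=G(\alpha^t,\alpha^t)=\sum_k\varepsilon_{D,k}(\alpha^t)/\lambda$ and $\eta_t:=G(u^t,\alpha^t)$. Assumption 1 and (4) give
$$\mathbf E\eta_t\le\Theta\,\mathbf Ee_t,\qquad \mathbf E\|d^t\|_B^2\le8\,\mathbf Ee_t.\tag{6}$$
By convexity of $\Phi$, every round satisfies
$$F(\alpha^t)-F(\alpha^{t+1})\ge\nu_t(e_t-\eta_t)-\tfrac12\nu_t^2Q(d^t).\tag{7}$$
When $\beta_t=1$, the last term can be dropped. Indeed, $\alpha^{t+1}$ is then the average of the $K$ single-block updates, and $F$ is convex. Since $e_t\le K(F(\alpha^t)-F^*)$, induction with (6) and (7) shows that all expectations below are finite.

### A.2 Gluing Stretches of Rounds

Consider a stretch of rounds leading from $\alpha^{t'}$ to $\alpha^t$. Define its *length* $\tau$ and its *mean proposal* $\bar u$ by
$$1+\tau=\prod_{t'\le l<t}(1-\nu_l)^{-1},\qquad \alpha^t-\alpha^{t'}=\tau(\bar u-\alpha^t).$$
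The point $\bar u$ is a convex combination of the proposals of the stretch. The *defect* of the stretch is
$$\mathrm{def}:=G(\bar u,\alpha^t)-\tfrac\tau2\big(Q(\bar u-\alpha^t)-Q(d^t)\big).$$
At the last iterate, $d^t$ denotes the result of one further call to the solver.

Convexity gives $\Phi(\alpha^t)-\Phi(\alpha^{t'})\le\tau(\Phi(\bar u)-\Phi(\alpha^t))$. Adding the change in $\frac12Q$, we obtain
$$F(\alpha^{t'})-F(\alpha^t)\ \ge\ \tau e_t+\tfrac12\tau^2Q(d^t)-\tau\,\mathrm{def}.\tag{8}$$

**Lemma 5.** *A single round $t$ with $\beta_t=1$ has*
$$\mathrm{def}\le\eta_t+\eta_{t+1}+\sqrt{2\eta_t}\,\|u^t-u^{t+1}\|_B.$$

*Proof.* Here $\tau=1/(K-1)$ and $\bar u=u^t$. Apply (5) with $(v,v',\alpha,\alpha')=(u^t,u^{t+1},\alpha^{t+1},\alpha^t)$. This gives
$$\mathrm{def}=\eta_t+\eta_{t+1}+\tfrac\tau2Q(u^t-u^{t+1})-G(u^{t+1},\alpha^t).$$
By (4), the last two terms total at most
$$\tfrac12\|u^t-u^{t+1}\|_B^2-\tfrac12\|u(\alpha^t)-u^{t+1}\|_B^2\le\|u^t-u^{t+1}\|_B\,\|u^t-u(\alpha^t)\|_B,$$
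and the final factor is at most $\sqrt{2\eta_t}$. ∎

**Lemma 6 (Gluing).** *Let a stretch of length $\tau$ begin with a stretch of length $\tau_1$ that ends at $\alpha^t$, and finish with a stretch of length $\tau_2$. Suppose that either*

*(a) the two are separated by one round with $\nu=\tau_1\tau_2/\tau$, or*

*(b) the two are adjacent, and the second is a single round.*

*Then $\mathrm{def}\le\frac{\tau_1}\tau\mathrm{def}_1+\frac\tau{\tau_2}(\mathrm{def}_2+\eta_t)$.*

*Proof.* In case (b), put $\nu=0$. Let $\alpha'$ be the final iterate, and write
$$u=u^t,\quad d=d^t,\quad q=\bar u_1-\alpha^t,\quad r=\bar u_2-\alpha',\quad \Delta=\alpha'-\alpha^t=\nu d+\tau_2r.$$
Let $W=(\tau_1+\nu)/(1-\nu)$. Then $1+\tau=(1+W)(1+\tau_2)$ and
$$\tau\bar u=\tau_1\bar u_1+(W-\tau_1)u+(\tau-W)\bar u_2,\qquad \tau(\bar u-\alpha')=\tau_1q+\Delta.$$

Put $X=G(u,\alpha')\ge0$ and $Y=G(\bar u_2,\alpha')\ge0$. Two applications of (5) give
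$$G(\bar u_1,\alpha')\le G(\bar u_1,\alpha^t)+X+[\Delta,q-d],\qquad [\Delta,\bar u_2-u]\le Y-X+\eta_t.\tag{9}$$
By convexity of $G$ and the first of these,
$$\tau G(\bar u,\alpha')\le\tau_1\mathrm{def}_1+\tfrac12\tau_1^2\big(Q(q)-Q(d)\big)+\tau_1[\Delta,q-d]+WX+(\tau-W)Y.$$
The update $d'$ at $\alpha'$ satisfies $\frac12Q(d')=\frac12Q(r)+(\mathrm{def}_2-Y)/\tau_2$. We substitute both relations into the definition of the defect. The terms in $q$ cancel, and we get
$$\tau\,\mathrm{def}\le\tau_1\mathrm{def}_1+\frac{\tau^2}{\tau_2}\mathrm{def}_2+WX+\Big(\tau-W-\frac{\tau^2}{\tau_2}\Big)Y+Z,$$
where $Z:=\frac12Q(\tau r)-\frac12Q(\Delta+\tau_1d)$. Now
$$\tau r-\Delta-\tau_1d=W\big((1+\tau_2)r-(1-\nu)d\big)=W(\bar u_2-u),$$
so $Z=\frac W2[\tau r+\Delta+\tau_1d,\ \bar u_2-u]$.

In case (b), $\bar u_2=u$. Hence $Z=0$ and $X=Y$, and the claim follows from $\tau\ge\tau_2$.

In case (a), the choice of $\nu$ gives $\tau r+\tau_1d=(\tau/\tau_2)\Delta$. By (9), $Z\le m(Y-X+\eta_t)$ with $m=\frac W2(1+\tau/\tau_2)$. Since $W\le m\le W\tau/\tau_2$ and $W\le\tau$, the total coefficients of $X$ and $Y$ are nonpositive, and $m\le\tau^2/\tau_2$. ∎

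### A.3 Progress of a Cycle

*Proof of Proposition 1.* The recursion in Procedure A is equivalent to
$$(1+\tau_{i+1})(1-\tau_i^2/\tau_{i+1})=(1+\tau_i)^2.$$
Thus $\mathcal C_i$ has length $\tau_i$, and $\mathcal C_{i+1}$ is glued as in Lemma 6(a). Let $\mathcal E:=\sum_{t=0}^N\mathbf Ee_t$.

*Bounding the defects.* We have $u^t-u^{t+1}=(1-\nu_t)d^t-d^{t+1}$. By Lemma 5, (6) and Cauchy–Schwarz, an averaging round has expected defect at most $10\sqrt\Theta\,\mathcal E$. Two applications of Lemma 6(b), with length ratio at most $4$, bound that of $\mathcal C_0$ by $98\sqrt\Theta\,\mathcal E$. By Lemma 6(a), (2) and induction, every copy of $\mathcal C_i$ in the cycle has
$$\mathbf E\,\mathrm{def}\le\delta_i:=100\cdot4^i\sqrt\Theta\,\mathcal E.$$

*Bounding the decrease.* Write $\mathrm{dec}$ for the decrease of $F$ over a stretch. We claim that every copy of $\mathcal C_i$ satisfies
$$\mathbf E\,\mathrm{dec}\ge\frac{(3/4)^i}{2K}\sum_t\mathbf Ee_t-\tau_i\delta_i,\tag{10}$$
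where $t$ ranges over its rounds. For $i=0$, this follows from the remark after (7).

For $\mathcal C_{i+1}$, let $t$ be the middle round and $\omega=\nu_t^2/\tau_i^2\le1/4$. In (7), bound $Q(d^t)$ by applying (8) to the first half. This gives
$$\mathrm{dec}\ge(1-\omega)\,\mathrm{dec}_1+\mathrm{dec}_2+\nu_t(e_t-\eta_t)-\omega\tau_i\,\mathrm{def}_1.$$
Since $\nu_t\ge1/K$ and $2\tau_i\delta_i\le\tau_{i+1}\delta_{i+1}$, the claim follows by induction.

*Combining.* For the whole cycle, (8), (6) and $\tau_j\le1/8$ give $\mathbf E\,\mathrm{dec}\ge\frac{\tau_j}2\mathbf Ee_N-\tau_j\delta_j$. Adding (10) and using $\tau_j\ge3/K$, we get
$$2\,\mathbf E\,\mathrm{dec}\ge\frac{\tau_j}4\mathbf Ee_N+\frac{(3/4)^j}{2K}\mathcal E-2\tau_j\delta_j.$$
Because $\tau_j\le4\cdot3^j/K$, the hypothesis on $\Theta$ makes the sum of the last two terms nonnegative. ∎

*Proof of Theorem 2.* By definition,
$$G(\alpha,\alpha)=\max_v\big\{F(\alpha)-F(v)+\tfrac12Q(v-\alpha)\big\}.$$
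As in [1], take $v=\alpha+(\alpha^*-\alpha)/(1+s)$. The function $F$ is $\mu$-strongly convex with $\mu=\gamma/(\lambda n)$, and $Q\ge-s\mu\|\cdot\|^2$. Hence $e_t\ge(F(\alpha^t)-F^*)/(1+s)$. Each cycle therefore divides the expected error by at least $1+\tau_j/(8(1+s))$, and $O(2^j\tau_j^{-1}(1+s)\log(1/\varepsilon))$ rounds suffice.

Choose the largest $j$ allowed by Proposition 1. If there is none, then $K$ or $1/\Theta$ is bounded by a constant, and (1) proves the claim. Otherwise (2) gives $\tau_j\ge3\rho^j/K$, and there are two cases.

- If $\tau_{j+1}>1/8$, then $\tau_j>1/24$ and $2^j=\rho^{pj}\le K^p$.
- If not, then $256^j=\Omega(1/\Theta)$. Since $(\rho/2)^{30}>256$, we get $2^j/\tau_j\le K(2/\rho)^j=O(K\Theta^{1/30})$. ∎

For the hinge loss, $\|\alpha^*-\alpha\|^2\le n$. With $s=\sigma/(\lambda n\varepsilon)$, the same $v$ gives $\lambda e_t\ge(D(\alpha^*)-D(\alpha^t)-\varepsilon/2)/(1+s)$. The initial error is at most $1$, so the Note in Section 4 follows in the same way.

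## B Proof of Theorem 3 – Optimality of the Exponent

Let $L=(K-1)/4$ and $h_t=L\nu_t$. We first study the iteration
$$z_{t+1}=(1-\nu_t)z_t-h_t\nabla\psi(z_t)\tag{11}$$
for smooth convex $\psi$, and then embed it in Algorithm 1.

Fix $q\in(p',p)$ and put $\kappa=2^{p-q}$. Choose $\delta\in(0,1/8]$ with $(1-4\delta)e^{-2\delta}\kappa\ge1$, and set
$$a=\delta^{-2/\delta},\qquad b=2a/\delta,\qquad N=\lceil K^{p'}\rceil.$$
Take $K_0\ge8$ so large that $bN^{1/q}\le\delta L$ for all $K\ge K_0$.

### B.1 Turning the Gradient

**Lemma 7.** *Consider $m\ge0$ rounds whose sum $S=\sum_{t<m}h_t$ satisfies $S+b\le\delta L$, and let $R=(S+b)/(1-\delta)^2$. There is a $1$-smooth convex function $\psi(X,Y)\ge0$ such that:*

1. *$\psi=0$ when $X\le\delta R$ and $Y\ge0$.*
2. *$\partial_Y\psi\le0$ everywhere, with equality when $Y\ge a$.*
3. *The iterates $z_0=(R,0),z_1,\dots,z_m$ of (11) have $X\ge\delta R$ and $0\le Y\le a$. Moreover, $\partial_Y\psi(z_m)\le-(1-2\delta)$.*

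*Proof.* We construct points $\xi_t=(x_t,-y_t)$ and unit vectors $\omega_t$ backward in time, subject to
$$(1-\nu_t)\xi_t=w_t+h_t\omega_t,\qquad w_t:=\xi_{t+1}+(0,\delta h_t).\tag{12}$$
Start with $\xi_m=(4\delta,-1)$ and $\omega_m=\xi_m/\|\xi_m\|$.

*Turning phase.* Take $\omega_t=w_t/\|w_t\|$ for as long as the second coordinate of this vector is at most $y_{t+1}/L-\delta$. Then $\xi_t$ is a positive multiple of $\omega_t$, and (12) gives
$$y_t\ge y_{t+1},\qquad(1-\nu_t)y_t\le y_{t+1}e^{h_t/y_{t+1}},\qquad\frac{y_t}{x_t}\le\frac{y_{t+1}}{x_{t+1}}e^{-\delta h_t/y_{t+1}}.$$
Since $\prod_t(1-\nu_t)\ge1-\delta$, it follows that
$$y_t\,(y_t/x_t)^{1/\delta}\le(4\delta)^{-1/\delta}/(1-\delta).$$
If $y_{t+1}\le a$, then $y_t/x_t\ge\delta-a/L\ge\delta/2$, and hence $y_t\le a$. So $1\le y_t\le a$ throughout this phase.

*Straight phase.* Let $y$ be the last value of $y_t$ obtained, and put $\theta=\delta-y/L$ and $\omega^*=(\sqrt{1-\theta^2},-\theta)$. For all remaining $t$, take $\omega_t=\omega^*$. Then (12) gives $y_t=y$.

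At the first such index, the failed test places $w_t$, and hence $\xi_t$, in the cone generated by $\omega^*$ and $(0,1)$. The earlier points stay in this cone because $x_t$ increases backward. Their coefficient on $\omega^*$ is at least $y/\theta\ge1$.

All the $\omega_t$ lie in the unit disc cut by the constraint $Y\le-\theta$. In both phases, $\xi_t-\omega_t$ is an outward normal of this set at $\omega_t$. The first coordinate of each $\omega_t$ lies between $3\delta$ and that of $\omega^*$.

*The function.* Put
$$P=(R-x_0,\,y),\quad o=(0,\delta)-P/L,\quad z_t=P+\xi_t,\quad g_t=\omega_t+o,\quad g^*=\omega^*+o.$$
Then $z_0=(R,0)$, and (12) becomes $z_{t+1}=(1-\nu_t)z_t-h_tg_t$. Since $x_0\le(1+S)/(1-\delta)$, we have
$$\delta R+a/\delta\le P_X\le2\delta L.$$
So $g^*$ and every $g_t$ satisfy $g_X\ge\delta$ and $-1\le g_Y\le0$. Among them $g^*$ has the largest first coordinate, and $g^*_Y=0$.

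Let $C$ be the convex hull of these vectors and $0$, and define
$$\psi(z)=\max_{g\in C}\big\{\langle g,z-P+o\rangle-\tfrac12\|g\|^2\big\}.$$
This function is nonnegative, convex and $1$-smooth. Its gradient is the projection of $z-P+o$ onto $C$.

We have $z_t-P+o-g_t=\xi_t-\omega_t$. By normality, this vector has nonpositive inner product with $g-g_t$ for each nonzero vertex $g$ of $C$. The same holds for $g=0$, because $\langle\omega_t,g_t\rangle\ge0$ and $g^*_Y=0$. Hence $\nabla\psi(z_t)=g_t$. The second coordinate of $g_m$ is at most $\delta-(1+16\delta^2)^{-1/2}\le-(1-2\delta)$, and property 3 follows.

In the region of property 1, each nonzero vertex has $\langle g,z-P+o\rangle\le-\delta(a/\delta)+a=0$, so $\psi=0$.

Finally, $g\in C$ implies $g_Y\le0$ and $(g_X,0)\in C$. A point with nonnegative second coordinate therefore projects to a point with $g_Y=0$. This proves property 2. ∎

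### B.2 Choosing the Rounds

Consider a list $(b_0,H_1,b_1,\dots,H_m,b_m)$ with $b_i>0$ and $H_i\ge0$. Deleting the entries $H_j$ with $j\in J$ cuts it into pieces with sums $W_0,\dots,W_{|J|}$. Define
$$V(J):=\prod_{j\in J}(H_j/\kappa)\Big/\prod_iW_i.$$
Call the list *tame* if $J=\emptyset$ maximizes $V$. The pieces of any maximizer are tame, since otherwise a further cut would increase $V$.

**Lemma 8.** *A tame list with total sum $W$ has $W^q\le\sum_ib_i^q$.*

*Proof.* We first show that $x,y\ge0$ and $(1+x)(1+y)\ge2$ imply $x^p+y^p\ge1$. By monotonicity and symmetry, we may take $1+x=\sqrt2e^{-u}$ and $1+y=\sqrt2e^u$ with $0\le u\le\log\sqrt2$. At both endpoints, $x^p+y^p=1$. Its derivative in $u$ has the sign of $2u-(1-p)\log(y/x)$. This expression vanishes at $u=0$, and it is concave because
$$\log(y/x)=2u+\sum_{j\ge1}\frac{2\sinh(ju)}{j\,2^{j/2}}.$$
So the derivative can change sign only from positive to negative, and the minimum is at an endpoint.

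We now use induction on $m$. The case $m=0$ is trivial. For $m=1$, scale to $W=1$ and assume $b_0\le b_1$, so that $b_0\le1/2$. Tameness says $H_1\le\kappa b_0b_1$, which gives $(1+\kappa b_0)(1+b_1)\ge2$. Hence
$$1\le(\kappa b_0)^p+b_1^p\le b_0^q+b_1^q.$$

For $m\ge2$, pick two entries $H_i\ge H_j$ and move mass continuously from $H_j$ to $H_i$. This preserves $W$ and does not increase $V(\{1,\dots,m\})$. Stop as soon as $H_j=0$ or some proper nonempty $J$ has $V(J)=V(\emptyset)$. The list is still tame.

If $H_j=0$, merge $b_{j-1}$ and $b_j$, and use induction with $(b_{j-1}+b_j)^q\le b_{j-1}^q+b_j^q$. Otherwise the pieces of $J$ are tame, and so is the list obtained by replacing each piece by its sum. Apply induction to both. ∎

**Lemma 9.** *Consider fewer than $N$ rounds with $\sum_t\nu_t=\Sigma$, and let $R_0>0$. There is a $2$-smooth convex function $\psi(X_0,X_1,\dots)\ge\frac12\min\{X_0,0\}^2$ with $\psi(0)=0$, such that (11) takes $(R_0,0,\dots,0)$ to a point of norm at least $R_0e^\Sigma/(2K^2)$.*

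*Proof.* Form a list with all $b_i=b$, with $H_t=\min\{h_t,\delta L\}$ if $h_t\ge b$, and with $H_t=0$ otherwise. Let $J=\{t_0<\dots<t_{m-1}\}$ maximize $V$. Every round of $J$ has $h_t\ge b$.

By Lemma 8, each piece has $W_i\le bN^{1/q}\le\delta L$, so it contains no truncated entry. The sum $S_i$ of the $h_t$ in piece $i$ therefore satisfies $S_i+b\le W_i\le\delta L$.

For $i=0,\dots,m-1$, take the function of Lemma 7 for piece $i$. Rescale it to $\psi_i(z)=c_i^2\psi(z/c_i)$, where $c_i=R_i(1-\delta)^2/(S_i+b)$, so that its trajectory starts at $(R_i,0)$. Let $R_{i+1}$ be the second coordinate after the additional round $t_i$. By property 3,
$$R_{i+1}\ge(1-2\delta)h_{t_i}c_i\ge(1-4\delta)\frac{h_{t_i}}{W_i}R_i,\qquad\delta R_{i+1}\ge ac_i.$$

Now define
$$\psi=\tfrac12\min\{X_0,0\}^2+\sum_{i<m}\psi_i(X_i,X_{i+1}).$$
Each coordinate occurs in at most two terms, so $\psi$ is $2$-smooth.

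We check by induction that $(X_i,X_{i+1})$ follows the trajectory of $\psi_i$ during piece $i$ and round $t_i$, while all later coordinates stay zero. Before each of these rounds, $X_i\ge\delta R_i$, so the preceding term does not act on $X_i$ (property 2). Also $X_{i+1}\le ac_i\le\delta R_{i+1}$, so all later terms have zero gradient (property 1). This proves the induction step.

During the last piece, $\partial_{X_m}\psi\le0$. Hence $X_m\ge(1-\delta)R_m$ at the end.

Since $\nu e^{-\nu}$ increases on $[0,1]$, we have $h_t\ge H_te^{\nu_t-\delta}$. Also $\sum_{t\in J}\nu_t\ge\Sigma-(m+1)\delta$. By the choice of $\delta$,
$$\frac{X_m}{R_0}\ge(1-\delta)e^{\Sigma-\delta}\big((1-4\delta)e^{-2\delta}\kappa\big)^mW_mV(J)\ge\tfrac12e^\Sigma V(\emptyset).$$
Finally, $1/V(\emptyset)\le N(b+\delta L)\le K^2$. ∎

### B.3 Embedding in CoCoA

*The intended trajectory.* Split the rounds into $m=\lceil T/N\rceil$ windows of at most $N$ rounds, and give each window its own coordinates. We define a function $\Psi$ that is separable over the windows, together with vectors
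$$v^0=0,\qquad v^{t+1}=(1-\nu_t)v^t+\nu_tu^t,\qquad z^t=-2Lv^t.$$
We take $u^t=\nabla\Psi(z^t)$, with one change. In the first round of each window, we subtract $\zeta_t$ from that window's coordinate $X_0$ of $u^t$. Here $\zeta_0=\sqrt\Theta/2$, and $\zeta_t=\sqrt\Theta\,\|v^t\|$ for later windows. In all other rounds, put $\zeta_t=0$.

After its first round, a window has $X_0=2L\nu_t\zeta_t$. Its part of $\Psi$ is half the function that Lemma 9 provides for this starting value and its remaining rounds. Thus $\Psi$ is $1$-smooth, convex and nonnegative, with $\Psi(0)=0$, and those rounds follow (11).

Let $\Sigma'$ be the sum of the $\nu_t$ in a window. Since $1/K\le\nu_t\le1$, the window multiplies $\|v\|$ by at least
$$\frac{\sqrt\Theta}K\cdot\frac{e^{\Sigma'-1}}{2K^2}\ge(\Theta/K)^4e^{\Sigma'},$$
where for the first window we read $\|v^0\|$ as $1/2$. Therefore
$$\|v^T\|\ge\tfrac12(\Theta/K)^{4m}\exp\Big(\sum_t\nu_t\Big).\tag{13}$$

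*The data.* The function $\chi:=2\Psi^*-\|\cdot\|^2$ is convex and nonnegative, with $\chi(0)=0$. Consider the objective
$$v\mapsto\|v\|^2+\chi(v)-2\langle z^t,v\rangle.\tag{14}$$
Its minimizer is $\nabla\Psi(z^t)$. Each window's part of $\Psi$ is at least $\frac14\min\{X_0,0\}^2$. It follows that $\chi(u^t)$ is finite and that $u^t$ has suboptimality at most $2\zeta_t^2$ in (14).

We approximate (14) with scalar losses by giving each worker private features. Let $M$ be large. Each worker has the following variables:

- a vector $v$, with $f=\frac12v_j^2$ on each coordinate;
- scalars $c_0,\dots,c_{T-1}\ge0$, with $f=\frac12c_l^2+M\chi(u^l)c_l$;
- a scalar $c_*\ge-1/M$, with $f=\frac12c_*^2$.

Its columns are defined by the linear map
$$(v,c)\ \mapsto\ \Big(v,\ \ M\big(v-M\textstyle\sum_lc_lu^l\big),\ \ M^2\big(c_*+\sum_lc_l\big)\Big).$$
The first set of features is common to all workers, and the other two are private to this worker. Private features cancel in the definition of $\sigma$, so this part has coupling at most $1$. Its share of $F$ is nonnegative and vanishes at $0$. We add a slow group and a seed group. The coupling is then $s$, and $F(0)-F^*=K$.

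*The solver.* Put $\pi_l=Mc_l\ge0$ and $\pi_*=1+Mc_*\ge0$. When all workers hold $v^t$, the local objective in $(v,c)$ is, up to a constant,
$$\|v\|^2+\sum_l\pi_l\chi(u^l)-2\langle z^t,v\rangle+\frac{M^2}2\Big\|v-\sum_l\pi_lu^l\Big\|^2+\frac{M^2}2\Big(\pi_*+\sum_l\pi_l-1\Big)^2+\frac{\|c\|^2}2.$$
As $M\to\infty$, its minimizers $(v,\pi)$ stay bounded, and their limit points make both penalties vanish. By convexity of $\chi$, its minimum is therefore at least that of (14), minus $o(1)$.

In round $t$, the solver proposes $v=u^t$, $\pi_t=1$ and all other $\pi$ equal to zero. It solves the slow and seed variables exactly. This proposal has local suboptimality at most $2\zeta_t^2+o(1)$.

Comparison with $(v,c)=0$ shows that the current local suboptimality in $(v,c)$ is at least $K\|v^t\|^2$. At $t=0$, the seed contributes $1/2$. In either case, $\Theta$ times this amount is at least $2\zeta_t^2$. The slow group contributes a further positive amount that does not depend on $M$, which covers the $o(1)$ term for large $M$.

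The slow variable takes a different value in every round, so this rule is a function of the solver's input. On all other inputs, let the solver be exact. It then has quality $\Theta$, and Algorithm 1 follows the intended trajectory.

*Conclusion.* The common features give $F(\alpha^T)-F^*\ge\frac12K^2\|v^T\|^2$. If $\sum_t\nu_t\ge4m\log(K/\Theta)$, then (13) gives $\mathcal R_T\ge K/8\ge1$. Otherwise, (3) with $\theta=1$ gives the stated bound. ∎

## C Proof of Theorem 4 – Arbitrary Scaling Rules

Let $\bar\beta=16/\Theta$ if this is at most $K/2$, and $\bar\beta=K$ otherwise. Then $4\le\bar\beta\le\min\{K,32/\Theta\}$. Let $\Sigma_1$ be the sum of those $\beta_t$ that are at most $\bar\beta$, and $\Sigma_2$ the sum of the others.

*The data.* Put $\Lambda=\bar\beta-2$, and let $\mu$ be the probability measure on $[0,\Lambda]$ with density $\frac2{\pi\Lambda}\sqrt{(\Lambda-x)/x}$. Let $x_0,\dots,x_T$ and $\mu_0,\dots,\mu_T$ be the nodes and weights of its Gauss quadrature, which is exact up to degree $2T+1$.

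We use one slow group, one seed group, $T$ traps and $T+1$ stiff groups. In the $j$-th stiff group, choose $r\in[0,1]$ so that the factor in Table 1 is $1-\beta/(2+x_j)$. This is possible because $2\le2+x_j\le K$. Choose its label so that its initial share is $K\mu_j$. Then $F(0)-F^*=2K$.

*The solver.* Let $\theta=1-\Theta^2$, and let $e$ be the worker's local suboptimality in units of $F$. The solver sets the stiff variables to their local optima. It moves every other variable a fraction $\theta$ of the way to its local optimum. The local objective is separable and convex, so this leaves suboptimality at most $\Theta^2e$.

It then takes the first trap in which both its own variable and the entry of $w$ are zero, if there is one. There it proposes $\zeta=\sqrt{(\Theta-\Theta^2)e}$, which costs exactly $\zeta^2$. The solver therefore has quality $\Theta$, and it preserves the symmetry between workers.

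We may assume $\mathcal R_T\le1/4$, that is, $F(\alpha^T)-F^*\le K/2$.

*The traps limit the large scalings.* Let $Z_t$ be the total share of the seed and the traps, so that $Z_0=K/2$. A trap with value $a$ has local suboptimality $Ka^2$ on each worker. Hence $e\ge Z_t/K$ and $\zeta^2\ge\Theta\theta Z_t/(2K)$. With $x=\theta\nu_t$, Table 1 gives
$$Z_{t+1}\ge\Big((1-x)^2+\frac{\Theta\beta_t}4x\Big)Z_t.$$
Suppose $\bar\beta=16/\Theta\le K/2$. The factor is at least $1+2x\ge e^x$ when $\beta_t>\bar\beta$, and at least $e^{-3x}$ otherwise. Since $Z_T\le Z_0$, we get $\Sigma_2\le3\Sigma_1$. This also holds when $\bar\beta=K$, because then $\Sigma_2=0$.

*The stiff groups limit the small scalings.* Let $U(y)=\int\log|y-x|\,d\mu(x)$. Substituting $x=\Lambda(1-\cos\phi)/2$ turns $\mu$ into $(1+\cos\phi)\,d\phi/\pi$ on $[0,\pi]$. The classical expansion
$$\log|\cos\phi-\cos\phi'|=-\log2-2\sum_{j\ge1}\frac{\cos j\phi\,\cos j\phi'}j$$
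then shows that $U(y)=U(0)+2y/\Lambda$ on $[0,\Lambda]$. Outside this interval, $U$ increases with the distance from it. Moreover,
$$U(-2)-U(0)\le\frac2{\pi\sqrt\Lambda}\int_0^\infty\frac{\log(1+2/x)}{\sqrt x}\,dx=4\sqrt{2/\Lambda}.$$

By exactness of the quadrature and Jensen's inequality, the final share of the stiff groups is
$$K\int\prod_t\Big(1-\frac{\beta_t}{2+x}\Big)^2d\mu(x)\ \ge\ K\exp\Big(2\sum_t\big(U(\beta_t-2)-U(-2)\big)\Big).$$
This share is at most $K/2$, so the sum in the exponent is negative. That sum is also at least $\frac2\Lambda(\Sigma_1-2T)-4T\sqrt{2/\Lambda}$. Hence
$$\Sigma_1\le\big(2+2\sqrt{2\Lambda}\big)T\le4T\sqrt{\bar\beta}.$$

*Conclusion.* We have shown that $\sum_t\beta_t\le16T\sqrt{\bar\beta}$. By (3),
$$\mathcal R_T\ge\frac14\exp\Big(-\frac{48\,\theta\sqrt{\bar\beta}}{K(1+s)}\,T\Big).$$
The theorem follows from $\theta\le2(1-\Theta)$ and $\bar\beta\le32\min\{K,1/\Theta\}$. ∎
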